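\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ks}{\kappa_\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{Matching the Best Weighted Metric for Riemannian Gradient Descent\\ with a Near-Optimal Number of Operator Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preconditioned Riemannian gradient descent for low-rank matrix recovery weights the entries of tangent matrices in order to lower the condition number of the sensing operator $\A$ on the tangent space. Let $\ks$ be the smallest condition number that any entrywise weighting attains at a given point. We give a randomized algorithm that reaches condition number $(1+\varepsilon)\ks$ after $\sqrt{\ks}$ applications of $\A^*\A$, up to a factor polynomial in $1/\varepsilon$ and in the logarithms of the dimensions and of a known bound on the initial conditioning. Its output is a sum of polylogarithmically many inverse weighted metrics. The same holds for every positive definite matrix and every finitely generated cone of metrics, with polylogarithmic dependence on the number of generators. We show that order $\sqrt{\ks}$ applications are necessary in the worst case. From a sufficiently close starting point, a low-rank matrix can therefore be recovered at the accelerated rate of the best weighting without knowing that weighting. We work in exact arithmetic and count operator applications; the algorithm also solves polylogarithmically many convex programs that do not involve $\A$.
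\end{abstract}

\noindent\textbf{AMS subject classifications.} 15A83 $\cdot$ 65F08 $\cdot$ 68Q25 $\cdot$ 90C22 $\cdot$ 90C26

\section{Introduction}

We study the recovery of a matrix $X\in\R^{n_1\times n_2}$ of rank $r$ from data $y=\A X$, where $\A:\R^{n_1\times n_2}\to\R^m$ is linear. Matrix completion, phase retrieval and quantum state tomography all have this form.

Nuclear norm minimization recovers $X$ under suitable conditions on $\A$ \cite{RFP}. Nonconvex methods are cheaper, and their theory is now extensive; see \cite{TMC,CLY} and the references there. Among them, Riemannian gradient descent (RGD) \cite{V,WCCL} solves
\[
\min_{Z\in\mathcal M_r}\ \tfrac12\|\A Z-y\|_2^2
\]
on the manifold $\mathcal M_r$ of rank-$r$ matrices. Its local speed is governed by the condition number of $\A^*\A$ on the tangent space, measured in the chosen metric.

Bian, Cai and Zhang \cite{BCZ} set the goal of choosing the metric that minimizes this condition number. Their preconditioned RGD (PRGD) restricts an entrywise weighted inner product to the tangent space. The weights come from the row and column norms of the gradient, in the spirit of AdaGrad \cite{DHS} and Shampoo \cite{GKS}. They observe large speedups, but their convergence theorem does not compare these weights with the best ones. This leaves the following question.
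\begin{center}
\emph{How many applications of $\A^*\A$ does it take to do as well as the best entrywise weighting?}
\end{center}

The weighted metrics on a tangent space form a cone with $d=n_1n_2$ generators, so the question belongs to optimal preconditioning. Write $n$ for the dimension and $\ks$ for the best condition number in the cone. For diagonal metrics, Jacobi scaling is within a factor $n$ of optimal \cite{vdS}, and the optimum can be found by semidefinite programming from the explicit matrix \cite{QGHYZ}. Gradient methods can compete with the best diagonal metric up to a factor $O(\sqrt n)$ \cite{KPSH}, or asymptotically \cite{GCYU}. Frobenius approximation from a $d$-dimensional linear family takes about $\sqrt d$ matrix--vector products \cite{Amsel}. Recent work on structured preconditioners includes \cite{Kov,Li}.

The closest earlier work is that of Jambulapati, Li, Musco, Shiragur, Sidford and Tian \cite{JLMSST}. For a finitely generated cone they find a near-optimal member with a number of products that is polynomial in $\ks$ and polylogarithmic in the other parameters. The exponent of $\ks$ is $3/2$ already for diagonal metrics. If the best metric were known, a linear system could be solved with about $\sqrt{\ks}$ products. Finding the metric thus costs much more than using it.

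We close this gap by allowing the search direction to be a sum of a few weighted gradients. Our contributions are as follows.
\begin{itemize}
\item \emph{A near-optimal preconditioner.} For any positive definite matrix and any cone with $d$ generators, we reach condition number $(1+\varepsilon)\ks$ with $\sqrt{\ks}\,(\varepsilon^{-1}\log(nd\kappa_0/\delta))^{O(1)}$ products (Theorem~\ref{thm:main}). Here $\kappa_0$ is a known bound on the initial conditioning and $\delta$ is the failure probability. Unlike \cite{JLMSST}, we return a sum of inverses of members of the cone, and we solve polylogarithmically many auxiliary convex programs. For diagonal metrics both differences disappear, and the exponent $3/2$ in the running time becomes $1/2$ (Corollary~\ref{cor:diag}).
\item \emph{A matching lower bound.} Every randomized algorithm needs order $\sqrt{\ks}$ products in the worst case, whatever form its preconditioner takes. This holds already for entrywise weights on a tangent space, at a rank that grows with $\ks$ (Theorem~\ref{thm:lower}).
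\item \emph{A local recovery guarantee.} Within an explicit distance of $X$, RGD with the learned preconditioner and Chebyshev acceleration gains one digit per $O(\sqrt{\ks})$ applications of $\A^*\A$. The operator need only be injective on the initial tangent space (Theorem~\ref{thm:rgd}).
\end{itemize}

Section~\ref{sec:alg} presents the algorithms and Section~\ref{sec:guar} proves the guarantees. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\paragraph{Notation.} The symbol $\preceq$ denotes the Loewner order, $\|\cdot\|$ the operator norm, $\one$ the all-ones vector and $\Delta_d$ the probability simplex in $\R^d$. For $P,H\succ0$, $\cond(PH)$ is the ratio of the extreme eigenvalues of $PH$. We write $\mathcal H_r$ for the best rank-$r$ approximation and $\sigma_{\min}(X)$ for the smallest nonzero singular value. The tangent space of $\mathcal M_r$ at $X_t$ is $\T_t$, with orthogonal projector $\Pi_t$. The letters $C,c$ denote positive absolute constants. Arithmetic is exact.

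\section{Algorithms}\label{sec:alg}

\subsection{Riemannian Gradient Descent with Weighted Metrics}

Scale $\A$ so that $\|\A\|\le1$, and fix $X_0\in\mathcal M_r$. Identify $\T_0$ isometrically with $\R^n$, where $n=(n_1+n_2-r)r$. Let $H$ be the matrix of the form $Z\mapsto\|\A Z\|_2^2$ on $\T_0$. One product with $H$ costs one application of $\A^*\A$. Let $M_{ij}$ be the matrix of the form $Z\mapsto Z_{ij}^2$ on $\T_0$. Weights $w_{ij}$ then define the metric $\sum_{ij}w_{ij}M_{ij}$. Unit weights give the canonical metric, and PRGD uses weights of the product form $w_{ij}=l_ir_j$.

We work in a more general setting. We are given nonzero matrices $M_1,\dots,M_d\succeq0$ of order $n$, and we write $M(w)=\sum_iw_iM_i$. The same notation is used for other families of matrices. A matrix $H\succ0$ is accessible only through products with vectors, and we know a number $\kappa_0\ge2$ such that
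\begin{equation}\label{eq:k0}
\kappa_0^{-1}M(\one)\preceq H\preceq M(\one).
\end{equation}
The optimal condition number is
\begin{equation}\label{eq:kstar}
\ks=\min\{\kappa:\ H\preceq M(w)\preceq\kappa H\text{ for some }w\ge0\}\le\kappa_0 .
\end{equation}
The minimum is attained by compactness. On a tangent space we discard the $M_{ij}$ that vanish, and \eqref{eq:k0} says that $H\succeq I/\kappa_0$.

\subsection{Learning the Preconditioner}

\subsubsection{Data-Driven Metric Construction}

We treat the two inequalities in \eqref{eq:kstar} separately. Violations of $H\preceq M(w)$ lie at the top of the preconditioned spectrum and are cheap to sample. Violations of $M(w)\preceq\kappa H$ lie at the bottom, where a sample costs about $\sqrt\kappa$ products. Samples from the bottom will assign a price to each generator. We then find a cheap $w$ with $M(w)\succeq H$ and add $M(w)^{-1}$ to the preconditioner. The matrix $M(w)$ may be far too large in some directions. This does no harm, because its inverse is what we add.

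\paragraph{Fitting weights to Gaussian samples.}
Let $A\succ0$ and $N_1,\dots,N_d\succeq0$ be known. The basic task is to minimize
\begin{equation}\label{eq:F}
F(u)=\tr\big(\Sigma\,(A+N(u))^{-1}\big)
\end{equation}
over $\Delta_d$, given only samples from $\mathcal N(0,\Sigma)$. We can afford only polylogarithmically many samples for $d$ unknowns, and the derivatives of $F$ have no useful bound. We therefore spend a geometrically decreasing budget, truncating the derivatives at a scale matched to the budget.

\begin{algo}[$\mathrm{Fit}(A,(N_i),\Sigma,\eta)$, with $0<\eta\le1$ and failure probability $\delta$]\label{alg:fit}
Set
\[
\tau=\frac\eta8,\quad \beta_l=\tau^l,\quad L=\lceil\log_2d\rceil+1,\quad \zeta=\frac\tau L,\quad \Lambda=4\ln\frac{5d}{\zeta^2},\quad R=\frac\Lambda\tau,\quad s_0=\Big\lceil\frac{CR^2}{\zeta^2}\ln\frac{2dL}\delta\Big\rceil .
\]
Start from $u_0=0$. For $l=0,\dots,L-1$:
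\begin{enumerate}
\item Define $\mathcal C_l=\{x:\ x^TN_ix\le\Lambda/\beta_{l+1}\text{ for all }i\}$ and
\[
\phi_l(g,x,\pi)=2g^Tx-x^T\big(A+N(u_l+\beta_l\pi)\big)x .
\]
\item Let $\pi_1\in\Delta_d$ be uniform. For $s=1,\dots,s_0$, draw a fresh $g_s\sim\mathcal N(0,\Sigma)$. Find $x_s\in\mathcal C_l$ that maximizes $\phi_l(g_s,\cdot,\pi_s)$ over $\mathcal C_l$ up to additive error $\zeta$. Define $\pi_{s+1}\in\Delta_d$ by
\[
\pi_{s+1,i}\ \propto\ \pi_{s,i}\exp\big(\zeta R^{-2}\beta_l\,x_s^TN_ix_s\big).
\]
\item Set $u_{l+1}=u_l+\beta_l\bar\pi$, where $\bar\pi$ is the average of $\pi_1,\dots,\pi_{s_0}$.
\end{enumerate}
Return $(u_L+\beta_L\one)/(1+3\tau)$.
\end{algo}

\paragraph{A recursion that dominates a target.}
For $0<\theta\le1/20$ put
\[
p=2\lceil\theta^{-1}\ln(2n)\rceil,\qquad T(a)=\lceil(2p/\theta)\ln(a/\theta)\rceil .
\]
Given a target $B\succ0$, a start $A_0\succ0$ and increments $D_t\succeq0$, define
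\begin{equation}\label{eq:rec}
A_{t+1}=\frac{pA_t+\theta D_t}{p+\theta(1-2\theta)},\qquad
K_t=A_t^{-1/2}BA_t^{-1/2},\qquad
\Sigma_t=\frac1nA_t^{1/2}K_t^pA_t^{1/2}.
\end{equation}
The matrix $\Sigma_t$ emphasizes the directions in which $A_t$ is smallest relative to $B$. For a standard Gaussian vector $\xi$,
\begin{equation}\label{eq:sample}
n^{-1/2}(BA_t^{-1})^{p/2}A_t^{1/2}\xi\ \sim\ \mathcal N(0,\Sigma_t).
\end{equation}
We use \eqref{eq:rec} twice. The first use has target $H$.

\begin{algo}[$\mathrm{Cover}(H,b,\theta)$, with prices $b_i>0$]\label{alg:cover}
Put $N_i=M_i/b_i$. Run \eqref{eq:rec} for $T(d)$ steps with
\[
B=H,\qquad A_0=N(\one),\qquad D_t=N\big(\mathrm{Fit}(A_t,(\theta N_i),\Sigma_t,\theta^2)\big),
\]
drawing samples by \eqref{eq:sample}. Keep track of the coefficients of the $M_i$, and return the resulting $w>0$ with $M(w)=(1+\theta)A_{T(d)}$.
\end{algo}

The second use has an inverse as its target. Recall that Chebyshev polynomials provide, for $0<a_1\le a_2$ and $0<\eta<1$, a polynomial $q$ with
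\begin{equation}\label{eq:cheb}
|1-sq(s)|\le\eta\ \text{ on }[a_1,a_2],\qquad \deg q=O\big(\sqrt{a_2/a_1}\,\log(2/\eta)\big).
\end{equation}

\begin{algo}[$\mathrm{Refine}(H,P,\kappa,\theta)$]\label{alg:refine}
Take $q$ from \eqref{eq:cheb} with interval $[1/(2\kappa),4]$ and $\eta=\theta/(40p)$. Run \eqref{eq:rec} for $T(4)$ steps with $B=(\kappa H)^{-1}$ and $A_0=2P$, choosing $D_t$ as follows.
\begin{enumerate}
\item Draw $\lceil C\theta^{-2}\ln(2d/\delta)\rceil$ independent vectors $z=n^{-1/2}\big(q(A_tH)/\kappa\big)^{p/2}A_t^{1/2}\xi$.
\item Let $b_i$ be $e^{-\theta/15}$ times the sample mean of $z^TM_iz$. Abort if some $b_i$ is zero.
\item Set $D_t=M(w_t)^{-1}$, where $w_t=\mathrm{Cover}(H,b,\theta/20)$.
\end{enumerate}
Return $(1+\theta)A_{T(4)}$.
\end{algo}

Refine needs a good starting preconditioner and an upper bound on $\ks$. The complete algorithm obtains the first by continuation and the second by search.

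\begin{algo}[Learned preconditioner]\label{alg:main}
Put $\theta=\varepsilon/20$ and $k_0=\lceil\log_2\kappa_0\rceil$. Let $H_k=H+2^{-k}M(\one)$ for $0\le k\le k_0$, and let $H_{k_0+1}=H$. For $\kappa=1,1+\theta,(1+\theta)^2,\dots$, up to the first value that is at least $\kappa_0$:
\begin{enumerate}
\item Set $P=M(\one)^{-1}$. For $k=1,\dots,k_0+1$, replace $P$ by $\mathrm{Refine}(H_k,P,\kappa,\theta)$. If a call aborts, go to the next $\kappa$.
\item Put $\nu=\theta/(4\kappa)$. Run $\lceil C\nu^{-1/2}\ln(2n/\delta)\rceil$ Lanczos steps on $P^{1/2}HP^{1/2}$ from a Gaussian vector. From the extreme Ritz values $\mu_1\le\mu_2$ form $a_2=\mu_2/(1-\nu)$ and $a_1=\mu_1-\nu a_2$.
\item If $a_1>0$ and $a_2/a_1\le(1+7\theta)\kappa$, return $P/a_2$ and $\hat\kappa=a_2/a_1$.
\end{enumerate}
\end{algo}

Every call to Fit, every price estimate and every Lanczos run uses fresh randomness. The number of these steps has an a priori bound that does not depend on $\delta$, and we divide the allowed failure probability equally among them.

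Several ingredients are borrowed. Trace-power potentials come from spectral sparsification \cite{BSS,LS}, and the use of the Lieb--Thirring inequality follows work on positive semidefinite programs \cite{ALO}. Continuation in a regularization parameter and sketched prices appear in \cite{JLMSST}. One level of Fit is a two-stage stochastic program with bounded recourse prices, as in \cite{SS}, and its analysis uses the Gaussian rounding of \cite{NRT}. Combining several preconditioners is also an established idea \cite{BG}. To our knowledge, the multilevel procedure Fit and its use inside a sum of inverses are new.

\subsubsection{Riemannian Gradient Descent under the Learned Metric}

The output has the form $P=\sum_jM(w_j)^{-1}$. On $\T_0$, applying $P$ to the canonical Riemannian gradient adds up the Riemannian gradients for the weights $w_j$. Given a positive definite operator $Q$ on $\T_0$, we carry it to nearby tangent spaces by projection and iterate
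\begin{equation}\label{eq:rgd}
X_{t+1}=\mathcal H_r\big(X_t-\Pi_tQ\,\Pi_0\Pi_tG_t\big),\qquad G_t=\A^*(\A X_t-y).
\end{equation}
The choice $Q=P$ is RGD in the learned metric. For the accelerated variant we take $Q=\frac34q(PH)P$, with $q$ from \eqref{eq:cheb} for the interval $[1/\hat\kappa,1]$ and $\eta=1/3$.

\subsubsection{Computation}

Products with $H$ occur only in the two sampling steps and in the Lanczos test. The remaining work is linear algebra with known matrices, together with the convex quadratically constrained programs in Fit. For entrywise weights, each program is a least-squares problem on $\T_0$ with bounds on the entries. Applying $M(w)^{-1}$ is a weighted least-squares problem on $\T_0$, which in general has no closed form. The method is therefore aimed at problems in which applying the operator is the dominant cost.

\section{Complexity and Recovery Guarantees}\label{sec:guar}

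Our main result concerns the general setting \eqref{eq:k0}--\eqref{eq:kstar}.

\begin{theorem}[Matching the best metric]\label{thm:main}
Assume \eqref{eq:k0}, and let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\hat\kappa\le(1+\varepsilon)\ks$ and $P=\sum_{j=1}^JM(w_j)^{-1}$, with all $w_j>0$, such that
\[
\hat\kappa^{-1}H^{-1}\preceq P\preceq H^{-1},\qquad
J=O\big(\varepsilon^{-2}\log(1/\varepsilon)\log(2n)\log\kappa_0\big).
\]
On the same event it uses at most
\[
\sqrt{\ks}\ \Big(\frac1\varepsilon\log\frac{nd\kappa_0}\delta\Big)^{O(1)}
\]
products with $H$. It solves at most $(\varepsilon^{-1}\log(nd\kappa_0/\delta))^{O(1)}$ convex programs. It does not need to know $\ks$.
\end{theorem}

On a tangent space, $\ks$ is at most the condition number of every metric that PRGD could produce at $X_0$. The rank and the dimensions enter the number of products only through logarithms. The next theorem shows that the square root cannot be improved, even for a much weaker goal.

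\begin{theorem}[Lower bound]\label{thm:lower}
For every sufficiently large $\kappa$ there is a point $X_0\in\mathcal M_r$, with $r=\Theta(\sqrt\kappa)$ and $n_1n_2\le\kappa^7$, that has the following property for entrywise weights on $\T_0$. Suppose that a randomized algorithm makes at most $k$ applications of $\A^*\A$. Suppose that for every $\A$ with $\|\A\|\le1$, $H\succeq\kappa^{-4}I$ and $\ks\le\kappa$, it returns with probability at least $2/3$ an explicit matrix $P\succ0$ with $\cond(PH)\le\kappa^2$. Then $k\ge c\sqrt\kappa$.
\end{theorem}

For recovery we obtain the following local statement, in which $\ks$ is the optimum over entrywise weights at $X_0$.

\begin{theorem}[Local recovery]\label{thm:rgd}
Let $X,X_0\in\mathcal M_r$, $y=\A X$ and $\|\A\|\le1$. Assume that $H\succeq I/\kappa_0$ on $\T_0$ and that
\[
\|X_0-X\|_F\le\frac{\sigma_{\min}(X)}{320\,\kappa_0^4}.
\]
Run Algorithm~\ref{alg:main} with $\varepsilon=1/2$. On the event of Theorem~\ref{thm:main}, the iterates \eqref{eq:rgd} satisfy
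\[
\|X_t-X\|_F\le2\sqrt{\kappa_0}\,(1-\gamma/2)^t\,\|X_0-X\|_F .
\]
Here $\gamma=1/\hat\kappa\ge1/(2\ks)$ for $Q=P$. For the accelerated variant $\gamma=1/2$, and each step uses $O(\sqrt{\ks})$ applications of $\A^*\A$.
\end{theorem}

We first prove the supporting lemmas and then the three theorems.

\subsection{Supporting Lemmas}

Let $x$ be a centered Gaussian vector, let $N\succeq0$, and suppose $\E\,x^TNx\le\mu$ with $\mu>0$. Then $x^TNx/\mu$ is a nonnegative combination of $\chi_1^2$ variables with total weight at most one. Convexity gives
\begin{equation}\label{eq:gauss}
\E\,e^{x^TNx/(4\mu)}\le\sqrt2,\qquad \E\,(x^TNx)^2\le3\mu^2 .
\end{equation}

The first lemma is the central step. Its sample size is independent of the dimension and of all conditioning.

\begin{lemma}\label{lem:fit}
Suppose $\tr(\Sigma A^{-1})\le1$. Then Fit uses $Ls_0=(\eta^{-1}\log(2d/\delta))^{O(1)}$ samples and returns $u\ge0$ with $\|u\|_1\le1$. With probability at least $1-\delta$,
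\[
F(u)\le\min\{F(v):\ v\ge0,\ \|v\|_1\le1\}+\eta .
\]
\end{lemma}

\begin{proof}
The function $F$ is nonincreasing in each coordinate, and $0\le F\le1$. Put
\[
V_l=\min\{F(u_l+v):\ v\ge0,\ \|v\|_1\le\beta_l\}=\min_{\pi\in\Delta_d}F(u_l+\beta_l\pi).
\]
We show that $V_{l+1}\le V_l+4\zeta$ with probability at least $1-\delta/L$, conditionally on $u_l$. In other words, after one level a budget smaller by the factor $\tau$ achieves almost the same value.

Define
\[
h(g,\pi)=\max_{x\in\mathcal C_l}\phi_l(g,x,\pi),\qquad \bar h(\pi)=\E_gh(g,\pi).
\]
Both are convex in $\pi$. Comparing with $x=0$ and with the unconstrained maximum gives
\begin{equation}\label{eq:hbound}
0\le h(g,\pi)\le g^T\big(A+N(u_l+\beta_l\pi)\big)^{-1}g\le g^TA^{-1}g .
\end{equation}
In particular $\bar h(\pi)\le F(u_l+\beta_l\pi)$. Let $\pi^*$ attain $V_l$.

\emph{Step 1: the truncated objective is nearly minimized.}
The gains $\beta_lx_s^TN_ix_s$ lie in $[0,R]$, and $\phi_l(g_s,x_s,\pi)$ equals a constant minus the $\pi$-average of these gains. The regret bound for exponential weights with step $\zeta/R^2$ \cite[Theorem 2.2]{CL} gives
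\[
\sum_{s}\big(\phi_l(g_s,x_s,\pi_s)-\phi_l(g_s,x_s,\pi^*)\big)\le\frac{R^2\ln d}{\zeta}+\frac{s_0\zeta}8\le s_0\zeta .
\]
We have $h(g_s,\pi_s)\le\phi_l(g_s,x_s,\pi_s)+\zeta$ and $\phi_l(g_s,x_s,\pi^*)\le h(g_s,\pi^*)$. Hence the differences $h(g_s,\pi_s)-h(g_s,\pi^*)$ have average at most $2\zeta$.

Since $\pi_s$ is chosen before $g_s$ is drawn, the $s$-th difference has conditional mean $\bar h(\pi_s)-\bar h(\pi^*)$. By \eqref{eq:hbound} its absolute value is at most $g_s^TA^{-1}g_s$. By \eqref{eq:gauss} it is therefore conditionally subexponential with absolute constants. The martingale Bernstein inequality \cite[Theorem 2.19]{Wain} shows that, except with probability $2e^{-cs_0\zeta^2}\le\delta/L$, the conditional means have average at most $3\zeta$. By convexity,
\begin{equation}\label{eq:step1}
\bar h(\bar\pi)\le\bar h(\pi^*)+3\zeta\le V_l+3\zeta .
\end{equation}

\emph{Step 2: the truncated objective bounds the next value.}
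Let $v\ge0$ minimize $F(u_{l+1}+v)+\|v\|_1/\beta_{l+1}$, and call the minimum $\Gamma$. Since $\Gamma\le F(u_{l+1})\le1$, we have $\|v\|_1\le\beta_{l+1}$. Thus $V_{l+1}\le\Gamma$.

For $g\sim\mathcal N(0,\Sigma)$, put $x=(A+N(u_{l+1}+v))^{-1}g$. Then $x$ is Gaussian and $\partial_iF(u_{l+1}+v)=-\E\,x^TN_ix$. The optimality conditions for $v$ read
\begin{equation}\label{eq:kkt}
\E\,x^TN_ix\le1/\beta_{l+1}\quad\text{for all }i,\qquad\text{with equality if }v_i>0 .
\end{equation}
Moreover,
\[
\phi_l(g,x,\bar\pi)=g^T\big(A+N(u_{l+1}+v)\big)^{-1}g+x^TN(v)x .
\]
By \eqref{eq:kkt} this variable has mean $\Gamma$. It is nonnegative, and it is at most the unconstrained maximum of $\phi_l$, hence at most $g^TA^{-1}g$. Its second moment is therefore at most $3$.

By \eqref{eq:gauss} and \eqref{eq:kkt},
\[
\Pr(x\notin\mathcal C_l)\le\sqrt2\,d\,e^{-\Lambda/4}\le\zeta^2/3 .
\]
Use $x$ as a test point when it lies in $\mathcal C_l$, and use $0$ otherwise. The Cauchy--Schwarz inequality gives $\bar h(\bar\pi)\ge\Gamma-\zeta$. Together with \eqref{eq:step1}, this proves $V_{l+1}\le V_l+4\zeta$.

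\emph{Step 3: the last level.}
With probability at least $1-\delta$ we have $V_L\le V_0+4\tau$. The vector $u'=u_L+\beta_L\one$ dominates $u_L+\beta_L\pi$ for every $\pi\in\Delta_d$, so $F(u')\le V_L$. Since $d\tau^{L-1}\le1$,
\[
\|u'\|_1\le(1-\tau)^{-1}+d\tau^L\le1+3\tau .
\]
Finally, $F(u'/(1+3\tau))\le(1+3\tau)F(u')\le V_0+7\tau$.
\end{proof}

Next we analyze the recursion \eqref{eq:rec}. Call the increment $D_t$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\tr\big(\Sigma_t(A_t+\theta D_t)^{-1}\big)\le\frac1{1+\theta}+\theta^2 .
\end{equation}

\begin{lemma}\label{lem:rec}
Put $\varrho=(1+\theta(1-2\theta)/p)^{-1}$.
\begin{enumerate}
\item[(a)] We have $A_t=\varrho^tA_0+\sum_{s<t}\gamma_{s,t}D_s$, where $\gamma_{s,t}>0$ and $\sum_s\gamma_{s,t}=(1-\varrho^t)/(1-2\theta)$. For $a\ge1$ and $t=T(a)$,
\begin{equation}\label{eq:mass}
(1+\theta)\Big(a\varrho^t+\sum_s\gamma_{s,t}\Big)\le1+5\theta .
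\end{equation}
\item[(b)] If $A_0\succeq B$ and $D_0,\dots,D_{t-1}$ are admissible, then
\[
(1+\theta)A_t\succeq B,\qquad \tr(\Sigma_tA_t^{-1})\le1,\qquad \tr(\Sigma_tB^{-1})\le1 .
\]
\item[(c)] Under the hypotheses of (b), every $D\succ0$ with $\tr(\Sigma_tD^{-1})\le1+s$, where $s\ge0$, satisfies
\[
\tr\big(\Sigma_t(A_t+\theta D)^{-1}\big)\le\frac1{1+\theta}+\theta s .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Unroll $A_{t+1}=\varrho(A_t+\theta D_t/p)$. Since $\varrho\le e^{-\theta/(2p)}$, we have $a\varrho^{T(a)}\le\theta$. Also $(1+\theta)(\theta+1/(1-2\theta))\le1+5\theta$ for $\theta\le1/20$.

(b) We prove $\tr K_t^p\le n$ by induction. It holds at $t=0$ because $K_0\preceq I$. Put $E=(\theta/p)A_t^{-1/2}D_tA_t^{-1/2}$. Then $K_{t+1}$ is similar to $\varrho^{-1}(I+E)^{-1}K_t$.

The Lieb--Thirring inequality \cite{LT} states that $\tr(YZ)^p\le\tr(Y^pZ^p)$ for $Y,Z\succeq0$ and integers $p\ge1$. Combining it with $(I+E)^{-p}\preceq(I+pE)^{-1}$ gives
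\[
\frac1n\tr K_{t+1}^p\le\frac{\varrho^{-p}}n\tr\big(K_t^p(I+pE)^{-1}\big)=\varrho^{-p}\tr\big(\Sigma_t(A_t+\theta D_t)^{-1}\big).
\]
We have $\varrho^{-p}\le e^{\theta(1-2\theta)}$. If $D_t$ is admissible, the last trace is at most $1-\theta+2\theta^2\le e^{-\theta(1-2\theta)}$. This completes the induction.

It follows that $\|K_t\|\le n^{1/p}\le1+\theta$, which is the first claim. The two traces equal $n^{-1}\tr K_t^p$ and $n^{-1}\tr K_t^{p-1}$. Both are at most one, the second by the power mean inequality.

(c) Operator convexity of the inverse gives
\[
(A_t+\theta D)^{-1}\preceq(1+\theta)^{-2}\big(A_t^{-1}+\theta D^{-1}\big).
\]
Take the trace against $\Sigma_t$ and use (b).
\end{proof}

The next lemma solves a covering semidefinite program whose right-hand side is known only through products. No condition number appears in its cost.

\begin{lemma}\label{lem:cover}
Suppose some $w^\circ\ge0$ satisfies $M(w^\circ)\succeq H$ and $b^Tw^\circ\le1$. If the conclusion of Lemma~\ref{lem:fit} holds for each call to Fit that meets its hypothesis, then Cover returns $w>0$ with
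\[
M(w)\succeq H,\qquad b^Tw\le1+5\theta .
\]
It uses $(\theta^{-1}\log(2nd/\delta))^{O(1)}$ products with $H$.
\end{lemma}

\begin{proof}
Put $v_i=b_iw_i^\circ$. Then $\|v\|_1\le1$ and $N(v)\succeq H$. In particular $A_0=N(\one)\succeq H$.

Suppose the increments before step $t$ are admissible. By Lemma~\ref{lem:rec}(b), the call to Fit at step $t$ meets its hypothesis. By parts (b) and (c) with $D=H$, its objective at $v$ is at most
\[
\tr\big(\Sigma_t(A_t+\theta H)^{-1}\big)\le\frac1{1+\theta}.
\]
Fit loses at most $\theta^2$, so $D_t$ is admissible. By induction, $(1+\theta)A_{T(d)}\succeq H$.

The coefficients of $A_0$ have total price $d$, and those of each $D_t$ have total price at most one. So \eqref{eq:mass} with $a=d$ bounds $b^Tw$. There are $T(d)$ calls to Fit, and each sample \eqref{eq:sample} costs $p/2$ products.
\end{proof}

We now turn to the bottom of the spectrum.

\begin{lemma}\label{lem:refine}
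Suppose $H\preceq M(w^*)\preceq\kappa H$ for some $w^*\ge0$, and suppose
\[
\kappa^{-1}H^{-1}\preceq2P\preceq4H^{-1}.
\]
Each price estimate and each call to Fit in Refine fails with conditional probability at most $\delta$. If none fails, the output $P'$ satisfies
\[
\kappa^{-1}H^{-1}\preceq P'\preceq(1+5\theta)H^{-1}.
\]
The output is a positive combination of $P$ and $T(4)$ matrices $M(w_t)^{-1}$. Whether or not the hypotheses hold, Refine uses at most $\sqrt\kappa\,(\theta^{-1}\log(2nd/\delta))^{O(1)}$ products.
\end{lemma}

\begin{proof}
We show by induction that each $D_t$ is admissible and satisfies $D_t\preceq H^{-1}$. Assume this before step $t$. Since $A_0\succeq B$, Lemma~\ref{lem:rec}(a) and (b) give
\[
(2\kappa)^{-1}H^{-1}\preceq A_t\preceq4H^{-1}.
\]
Thus $S=A_t^{1/2}HA_t^{1/2}$ has its spectrum in $[1/(2\kappa),4]$. We have
\[
\Sigma_t=\frac{1}{n\kappa^p}A_t^{1/2}S^{-p}A_t^{1/2},\qquad
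\E\,zz^T=\frac{1}{n\kappa^p}A_t^{1/2}q(S)^pA_t^{1/2}.
\]
By the choice of $q$, the second matrix lies between $e^{-\theta/30}\Sigma_t$ and $e^{\theta/30}\Sigma_t$.

Put $b_i^*=\tr(\Sigma_tM_i)>0$. By \eqref{eq:gauss}, Bernstein's inequality and a union bound, with probability at least $1-\delta$ all $d$ sample means are within a factor $e^{\theta/30}$ of their expectations. On this event,
\[
e^{-2\theta/15}b_i^*\le b_i\le b_i^*\qquad\text{for all }i .
\]
Since $M(w^*)\preceq\kappa H=B^{-1}$, Lemma~\ref{lem:rec}(b) gives
\[
b^Tw^*\le\tr(\Sigma_tM(w^*))\le\tr(\Sigma_tB^{-1})\le1 .
\]
So Lemma~\ref{lem:cover} applies with $w^\circ=w^*$. It gives $M(w_t)\succeq H$, that is, $D_t\preceq H^{-1}$. It also gives
\[
\tr(\Sigma_tD_t^{-1})=(b^*)^Tw_t\le e^{2\theta/15}(1+\theta/4)\le1+\theta .
\]
By Lemma~\ref{lem:rec}(c), $D_t$ is admissible. This completes the induction.

The lower bound on $P'$ is Lemma~\ref{lem:rec}(b), and the upper bound is \eqref{eq:mass} with $a=4$. Each vector $z$ costs $(p/2)\deg q=O(p\sqrt\kappa\log(p/\theta))$ products. All other counts are polynomial in $\theta^{-1}\log(2nd/\delta)$.
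\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{A trial with $\kappa\ge\ks$.}
Let $w^*$ attain \eqref{eq:kstar}. For $k\le k_0$,
\[
H_k\preceq M(w^*+2^{-k}\one)\preceq\kappa H_k .
\]
So every $H_k$, including $H_{k_0+1}=H$, meets the first hypothesis of Lemma~\ref{lem:refine}. Also $H_{k+1}\preceq H_k\preceq2H_{k+1}$ for all $k\le k_0$. For $k=k_0$ this uses $2^{-k_0}M(\one)\preceq H$.

The initial $P=M(\one)^{-1}$ satisfies
\begin{equation}\label{eq:stage}
\kappa^{-1}H_k^{-1}\preceq P\preceq2H_k^{-1}
\end{equation}
with $k=0$. Moreover, \eqref{eq:stage} implies $\kappa^{-1}H_{k+1}^{-1}\preceq2P\preceq4H_{k+1}^{-1}$. Lemma~\ref{lem:refine} therefore carries \eqref{eq:stage} from $k$ to $k+1$. Unless a random step fails, the trial ends with $\cond(PH)\le(1+5\theta)\kappa$.

\emph{The test.}
We use the theorem of Kuczy\'nski and Wo\'zniakowski \cite{KW}. For a positive semidefinite matrix of order $n$, after $O(\nu^{-1/2}\log(2n/\delta))$ Lanczos steps from a random vector, the largest Ritz value is at least $(1-\nu)\lambda_{\max}$ with probability at least $1-\delta$.

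Apply this to $S=P^{1/2}HP^{1/2}$ and to $\lambda_{\max}(S)I-S$, which have the same Krylov spaces. With high probability, both extreme Ritz values are within $\nu\lambda_{\max}(S)$ of the extreme eigenvalues. The spectrum of $S$ then lies in $[a_1,a_2]$. So any returned pair satisfies the stated Loewner inequalities, whatever the value of $\kappa$.

If $\cond(PH)\le(1+5\theta)\kappa$, then $\mu_1\ge\lambda_{\min}(S)$ and $\mu_2\le\lambda_{\max}(S)$ give
\[
\frac{a_1}{a_2}\ge\frac{1-\nu}{(1+5\theta)\kappa}-\nu\ge\frac1\kappa\Big(\frac1{1+5\theta}-\frac\theta2\Big)\ge\frac1{(1+7\theta)\kappa},
\]
and the test accepts.

\emph{Conclusion.}
By a union bound, with probability at least $1-\delta$ the algorithm stops no later than the first trial with $\kappa\ge\ks$. That trial has $\kappa\le(1+\theta)\ks$. Hence
\[
\hat\kappa\le(1+7\theta)(1+\theta)\ks\le(1+\varepsilon)\ks .
\]
The values $\sqrt\kappa$ over the trials sum to $O(\sqrt{\ks}/\theta)$, which gives the bound on the products. There are $O(\theta^{-1}\log\kappa_0)$ trials, each with $(k_0+1)T(4)$ calls to Cover, which gives the bound on the convex programs. The output has $J\le1+(k_0+1)T(4)$ terms, and their positive coefficients can be absorbed into the weights. \qed

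\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a cone whose best member reveals the null vector of a singular Wishart matrix. We then use the Wishart recursion of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} to show that this vector is hard to find.

\emph{The tangent space.}
Put $r=\lfloor\sqrt\kappa/400\rfloor$, $\sigma=\kappa^{-4}$ and $\ell=\lceil\pi r/\sigma\rceil$. Consider the unit vectors
\[
\cos(\pi s/\ell)\,e_i+\sin(\pi s/\ell)\,e_j\in\R^r,\qquad i<j,\quad 0\le s<\ell .
\]
Their outer products sum to a multiple of $I$. After a common rescaling they are the rows of a matrix $U\in\R^{n_1\times r}$ with $U^TU=I$. Let $\mathcal K$ be the cone generated by these outer products, so that $I\in\mathcal K$.

Take $X_0=[U\ \ 0]\in\R^{n_1\times(r+1)}$. For large $\kappa$ we have $n_1n_2\le\kappa^7$. The tangent space consists of the matrices $[Z\ \ Uz]$ with $Z\in\R^{n_1\times r}$ and $z\in\R^r$. In these isometric coordinates, the entrywise metrics include $I\oplus M$ for every $M\in\mathcal K$.

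For $W\succeq0$ of order $r$, put $H'=W/(10r)+\sigma I$ and define
\[
\A[Z\ \ z']=\big(Z,\ (H')^{1/2}U^Tz'\big).
\]
Then $H=I\oplus H'$, and an application of $\A^*\A$ can be simulated by one product with $W$.

\emph{Two distributions.}
Let $W=GG^T$, where $G$ is a standard Gaussian matrix of size $r\times r$ (the regular case) or $r\times(r-1)$ (the singular case). For square $G$, Edelman's bound \cite{Ed} gives $\Pr(\sigma_{\min}(G)\le t/\sqrt r)\le t$. Deleting a column does not decrease the smallest singular value. Also $\|G\|\le3\sqrt r$ with probability tending to one. In either case, with probability at least $0.98$, the nonzero eigenvalues of $W/(10r)$ therefore lie in $[1/\kappa,0.9]$. Call this the good event. On it, $\|\A\|\le1$ and $H\succeq\kappa^{-4}I$.

In the singular case let $v$ be a unit null vector of $W$. Lagrange's identity gives
\[
I-vv^T=\sum_{i<j}a_{ij}a_{ij}^T,\qquad a_{ij}=v_je_i-v_ie_j,\qquad \sum_{i<j}\|a_{ij}\|_2^2=r-1 .
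\]
Rotate each $a_{ij}$ to the nearest direction on the grid. The angle is at most $\sigma/r$, so the sum changes by at most $\sigma$ in operator norm. Adding $2\sigma I$ gives $M\in\mathcal K$ with
\[
I-vv^T+\sigma I\preceq M\preceq I-vv^T+3\sigma I .
\]
On the good event it follows that $H'\preceq M\preceq\kappa H'$. Hence $\ks\le\kappa$.

\emph{A distinguishing test.}
Run the algorithm for at most $k$ products. If it returns $P\succ0$, let $x$ be a unit top eigenvector of $P$. With one more product, accept if $x^THx\le\kappa^{-2}$. Reject in all other cases.

If $\cond(PH)\le\kappa^2$, we may scale $P$ so that $H\preceq P^{-1}\preceq\kappa^2H$. In the singular case this gives
\[
x^THx\le\lambda_{\min}(P^{-1})\le\kappa^2\sigma=\kappa^{-2}.
\]
So the test accepts with probability at least $0.98\cdot2/3>0.6$. In the regular case $H\succeq I/\kappa$ on the good event, so it accepts with probability at most $0.02$.

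\emph{Indistinguishability.}
Let $W$ be a Wishart matrix of order $a$ with $j$ degrees of freedom. In any fixed orthonormal basis, Bartlett's decomposition gives
\[
W=\begin{pmatrix}s&\sqrt s\,h^T\\ \sqrt s\,h&hh^T+W'\end{pmatrix}.
\]
Here $s\sim\chi_j^2$, the vector $h$ is standard Gaussian, $W'$ is Wishart of order $a-1$ with $j-1$ degrees of freedom, and the three are independent. A product with the first basis vector reveals exactly $(s,h)$. Later products are then equivalent to products with $W'$.

We may take the $k+1$ queries to be orthonormal. By induction, the transcript is the same function, in both cases, of the algorithm's randomness and of independent pairs $(s_t,h_t)$, $0\le t\le k$. The only difference is that $s_t\sim\chi^2_{r-t}$ in the regular case and $s_t\sim\chi^2_{r-t-1}$ in the singular case.

The Hellinger affinity of $\chi_j^2$ and $\chi_{j+1}^2$ is
\[
\frac{\Gamma(j/2+1/4)}{\sqrt{\Gamma(j/2)\,\Gamma(j/2+1/2)}}=1-O(1/j),
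\]
because $(\ln\Gamma)''(x)=O(1/x)$ for $x\ge1$. Affinities multiply over independent variables. So for $k+1\le r/2$, the two transcripts have total variation distance $O(\sqrt{(k+1)/r})$. This distance must exceed $1/2$. Hence $k\ge c\sqrt\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:rgd}}

Both choices of $Q$ satisfy $\gamma H^{-1}\preceq Q\preceq H^{-1}$ with the stated $\gamma$. In both cases $\gamma\ge1/(2\kappa_0)$ and $\|Q\|\le\kappa_0$. For the accelerated choice, $\deg q=O(\sqrt{\ks})$.

Put $\sigma=\sigma_{\min}(X)$, $E_t=X_t-X$ and $e_t=\|\A\Pi_0E_t\|_2$. Let
\[
\omega=2\sqrt{\kappa_0}\,\|E_0\|_F/\sigma\le\kappa_0^{-7/2}/160 .
\]
We prove by induction that
\begin{equation}\label{eq:ind}
X_t\in\mathcal M_r,\qquad \|E_t\|_F\le\omega\sigma,\qquad e_t\le(1-\gamma/2)^t\|E_0\|_F .
\end{equation}
These statements hold at $t=0$. Assume them at step $t$.

By \cite[Lemmas 4.1 and 4.2]{WCCL}, we have $\|(I-\Pi_t)X\|_F\le\|E_t\|_F^2/\sigma$. By the same lemmas, the column and row projectors of $X_t$ differ from those of $X$ by at most $\|E_t\|_F/\sigma$ in operator norm. The operator $I-\Pi_t$ is the tensor product of the two complementary projectors, so $\|\Pi_t-\Pi_0\|\le4\omega$. It follows that $\|(I-\Pi_0)E_t\|_F\le5\omega\|E_t\|_F$, and hence
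\begin{equation}\label{eq:norms}
\|E_t\|_F\le2\|\Pi_0E_t\|_F\le2\sqrt{\kappa_0}\,e_t .
\end{equation}

Let $Y=\Pi_tQ\Pi_0\Pi_t\A^*\A E_t$ be the step. Replace both copies of $\Pi_t$ by $\Pi_0$, and then $E_t$ by $\Pi_0E_t$. This gives
\[
\|Y-QH\Pi_0E_t\|_F\le13\kappa_0\omega\|E_t\|_F .
\]
Also $\|Y\|_F\le\kappa_0\|E_t\|_F\le\sigma/4$.

Since $Y\in\T_t$, in the singular bases of $X_t$ we can write
\[
X_t-Y=\begin{pmatrix}Y_{11}&Y_{12}\\ Y_{21}&0\end{pmatrix},
\]
where the $r\times r$ block $Y_{11}$ has all singular values at least $\sigma/2$. In particular $X_{t+1}$ has rank $r$. Replacing the zero block by $Y_{21}Y_{11}^{-1}Y_{12}$ yields a matrix of rank $r$. So $\mathcal H_r$ moves $X_t-Y$ by at most $2\|Y\|_F^2/\sigma\le2\kappa_0^2\omega\|E_t\|_F$.

Collecting the three errors and using \eqref{eq:norms}, we obtain
\[
E_{t+1}=(I-QH)\Pi_0E_t+R_t,\qquad
\|R_t\|_F\le20\kappa_0^2\omega\|E_t\|_F\le\frac{e_t}{4\kappa_0}\le\frac\gamma2\,e_t .
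\]
The operator $I-QH$ has norm at most $1-\gamma$ in the norm $\|\A\cdot\|_2$ on $\T_0$. Thus $e_{t+1}\le(1-\gamma/2)e_t$. Moreover,
\[
\|E_{t+1}\|_F\le\sqrt{\kappa_0}\,e_t+e_t/2\le2\sqrt{\kappa_0}\,\|E_0\|_F=\omega\sigma .
\]
This proves \eqref{eq:ind}, and \eqref{eq:norms} gives the theorem. \qed

\section{Examples}\label{sec:ex}

\subsection{Matrix Sensing with Unknown Entrywise Gains}

Let $\A Z=\mathcal B(\Theta\circ Z)$, where $\Theta$ is an unknown positive matrix. The operator $\mathcal B$ has $m\ge C(n_1+n_2)r$ rows with independent $\mathcal N(0,1/m)$ entries, independent of $X_0$ and $\Theta$. With high probability,
\[
\tfrac12\|\Theta\circ Z\|_F^2\le\|\A Z\|_2^2\le\tfrac32\|\Theta\circ Z\|_F^2\qquad\text{for all }Z\in\T_0 .
\]
So $\ks\le3$. After rescaling $\A$, Theorem~\ref{thm:main} reaches a constant condition number with polylogarithmically many applications of $\A^*\A$.

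Product weights can be arbitrarily worse. Let $X_0$ be the $2k\times2k$ all-ones matrix, split into four $k\times k$ blocks. Let $\Theta_{ij}^2$ equal $1$ on the diagonal blocks and $\tau$ on the other two. Normalize the row weights and the column weights to sum to one, and let $l$ be the smaller of the total row weights of the two block rows.

The indicator $Z$ of that block row is a tangent matrix with squared weighted norm $l$ and $\|\A Z\|_2^2\ge k^2/2$. The block-constant matrix $Z'$ with values $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ is also tangent. Its squared weighted norm is at least $l$, while $\|\A Z'\|_2^2\le3k^2\tau$. Every product weighting, including the canonical metric and that of PRGD, therefore has condition number at least $1/(6\tau)$. The cost of Algorithm~\ref{alg:main} is polylogarithmic in $1/\tau$.

\subsection{Diagonal Preconditioning}

\begin{corollary}\label{cor:diag}
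Let $I/\kappa_0\preceq H\preceq I$ with $\kappa_0$ known, and let $\ks$ be the optimal condition number over diagonal preconditioners. For $\varepsilon,\delta\in(0,1/2]$, with probability at least $1-\delta$, one can find a diagonal $P$ with $\cond(PH)\le(1+\varepsilon)\ks$ using
\[
\mathrm{nnz}(H)\,\sqrt{\ks}\,\big(\varepsilon^{-1}\log(n\kappa_0/\delta)\big)^{O(1)}
\]
operations in the real arithmetic model, where $\mathrm{nnz}(H)$ is the number of nonzero entries.
\end{corollary}

\begin{proof}
Take $M_i=e_ie_i^T$. Every matrix that Algorithm~\ref{alg:main} forms explicitly, apart from the Lanczos matrix, is diagonal. In particular, so is the output. Each convex program in Fit separates over the coordinates and is solved by clipping. Thus $O(n)$ operations accompany each product with $H$. The inequality used in the acceptance test has slack of order $\theta/\kappa$, so the two Ritz values may be bracketed by logarithmically many bisection steps.
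\end{proof}

\subsection{Graph Preconditioners}

The generators $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$, $i<j$, produce all symmetric diagonally dominant matrices with nonnegative diagonal. Here $d=n^2$. Suppose that $H$ satisfies \eqref{eq:k0} and is within a factor $\kappa$ of such a matrix, whose graph and weights are unknown. Theorem~\ref{thm:main}, followed by Chebyshev iteration, solves linear systems in $H$ to polynomial accuracy with $\sqrt\kappa$ products, up to polylogarithmic factors in $n$ and $\kappa_0$. Finite element matrices with unknown nonnegative coefficients are covered in the same way, with the element matrices as generators.

\section{Conclusion and Future Direction}\label{sec:con}

We have determined, up to polylogarithmic factors, the worst-case number of operator applications needed to match the best entrywise weighting on a tangent space. It is $\sqrt{\ks}$, the same order as one accelerated solve with the best weighting. The upper bound holds for every finitely generated cone of metrics.

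Three limitations remain. The learned preconditioner is a short sum of inverse weighted metrics, and we do not know whether a single near-optimal weighting can be found equally fast. The polylogarithmic factors are large and the auxiliary convex programs may be costly, so we make no claim of practical speed and report no experiments. Finally, the recovery guarantee is local and concerns the least-squares loss. An extension to general smooth losses would have to follow a Hessian that changes along the iteration.

\end{document}
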